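\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}
\parindent=0in
\parskip=10pt

\title{The Minimax Regret of Rating Systems \\
\large Sharp Bounds for Bradley--Terry and Multinomial Logit Models with Many Items}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines how well a rating system can predict choices when nothing is assumed about the data or the spread of the ratings. There are $n$ items, and in each of $T$ rounds one item is chosen from a slate of at most $s$. We prove that the minimax regret under logarithmic loss is
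\[
\Theta\Big(T\log\big(1+\min\{s,\;n/\sqrt T\}\big)\Big)
\]
for all $n\ge3$, $2\le s\le n$ and $T\le 2^n$, with universal constants. For the Bradley--Terry model this is $\Theta(\min\{T,n\sqrt T\})$. The same rate, divided by $T$, is the minimax excess risk on independent samples. Learning $n$ ratings to excess risk $\epsilon$ therefore takes $\Theta(n^2/\epsilon^2)$ samples unless $\epsilon$ is exponentially small, although an unrestricted forecaster needs only $\tilde O(n/\epsilon)$. Finally, we determine the regret for the remaining horizons $T>2^n$ up to a fixed power of $\log T$.
\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

A leaderboard can be much harder to learn than the matches it is meant to predict.

A rating system gives each of $n$ items a number $\theta_i$, and declares the odds of item $i$ against item $j$ to be $e^{\theta_i-\theta_j}$. For two-player matches this is the model of Bradley and Terry \cite{bt}, which underlies Elo ratings \cite{elo}. For choices from larger slates it is the model of Luce \cite{luce}, also called the multinomial logit. Real matches often fit these models poorly \cite{tang}. A sensible goal is therefore to predict almost as well as the best ratings in hindsight, whatever the data may be. The shortfall is called the \textit{regret}.

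Since there are $n$ parameters, one might expect the regret per round to become small after about $n$ rounds. An example shows the difficulty. Suppose that half of the players form a ladder on which each reliably beats the next. Odds multiply along the ladder, so good ratings must stretch it to a length of order $n$. The other players are newcomers. Each will turn out either to beat the top of the ladder or to lose to its bottom. A forecaster who quotes odds one match at a time can call a newcomer's first match even. A rating system must put the newcomer somewhere, and every position is far from one end of the ladder. It risks a loss of order $n$ on each of $n/2$ newcomers.

We show that ladders of this kind are the worst case, and we compute what they cost.

\subsection{Previous Work and Goals}

Matsumoto, Hatano and Takimoto \cite{mht} studied the regret of the Bradley--Terry model without a fixed bound on the ratings. They obtained $O(n^{3/2}\sqrt T\log T)$ for online gradient descent. They also report $O(n^{5/2}T^{1/3}\log T)$ for a version of follow the regularized leader. We will see in section \ref{sec:long} that this second bound cannot hold for $n\ge5$ in the protocol of definition \ref{def:regret}. Tang, Wang and Jin \cite{tang} view Elo as gradient descent and obtain $O(\sqrt{nT})$ against ratings that lie in an interval of constant length. To our knowledge, the minimax rate against unrestricted ratings has remained open, both for pairs and for slates.

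The pairwise problem is an instance of \textit{proper} logistic regression, in which the learner must predict with a member of the model. Answering a question of McMahan and Streeter \cite{ms}, Hazan, Koren and Levy \cite{hkl} proved polynomial lower bounds for proper learners, using specially scaled features in one and two dimensions. Foster et al.\ \cite{foster} showed that improper learners have logarithmic regret. Chierichetti et al.\ \cite{mnl} learn multinomial logits with unbounded ratings, but they assume that the model is correct and let the learner select the slates.

Our goal is the dependence of the regret on the number of items, the slate size and the horizon together. We reach it in four steps.

First, we show that any ratings can be compressed into a short interval at a small cost, simultaneously for all slates.

Second, we write the loss as an integral over cuts of the set of items. There are only $2^n$ cuts, so their fluctuations are easy to control. The central step is an inequality showing that maximum likelihood ratings put little loss where the rating scale is sparsely populated. It yields an upper bound with no spare logarithms, which for pairs improves on the gradient descent bound by a factor of $\sqrt n\log T$.

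Third, we prove matching lower bounds from two kinds of ladder. The combined result is theorem \ref{thm:main}.

Finally, we treat horizons longer than $2^n$, where the rate changes. There our bounds differ by a power of $\log T$.

\section{Preliminaries}

Logarithms are natural, and $c$ and $C$ denote positive universal constants whose values may change. Throughout, $n\ge3$, $2\le s\le n$, and $[n]=\{1,\dots,n\}$.

\subsection{Ratings and Choices}

\begin{definition}
A \textit{choice} is a pair $y=(i,S)$ with $i\in S\subseteq[n]$ and $2\le|S|\le s$. It records that $i$ was selected from the \textit{slate} $S$. The choice $(i,\{i,j\})$ is read ``$i$ beats $j$''.
\end{definition}

\begin{definition}
Given \textit{ratings} $\theta\in\R^n$, let $z_S=\log\sum_{j\in S}e^{\theta_j}$, and let $p^S_j=e^{\theta_j-z_S}$ for $j\in S$. The \textit{loss} of $\theta$ on $y=(i,S)$ is
\[
\ell_y(\theta)=-\log p_i^S=z_S-\theta_i .
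\]
For a nonnegative vector $w$ indexed by choices, let $L_w(\theta)=\sum_y w_y\ell_y(\theta)$.
\end{definition}

The loss is nonnegative, convex, and 2-Lipschitz in the maximum norm. Its derivative in a direction $u\in\R^n$ is
\begin{equation}\label{eq:grad}
\langle\nabla\ell_y(\theta),u\rangle=\sum_{j\in S}p_j^Su_j-u_i .
\end{equation}

\subsection{Regret and Risk}

\begin{definition}\label{def:regret}
In each round $t=1,\dots,T$, a learner publishes $\theta_t\in\R^n$, and then an adversary reveals a choice $y_t$. The learner's regret is
\[
\sum_{t=1}^T\ell_{y_t}(\theta_t)-\inf_{\theta\in\R^n}\sum_{t=1}^T\ell_{y_t}(\theta).
\]
The \textit{minimax regret} $\Reg(n,s,T)$ is the infimum over learners of the largest regret on any sequence.
\end{definition}

\begin{definition}
An estimator, possibly randomized, receives $T$ independent choices from a distribution $\mu$ and returns $\hat\theta\in\R^n$. Its excess risk is $\E L_\mu(\hat\theta)-\inf_\theta L_\mu(\theta)$. The \textit{minimax risk} $\Risk(n,s,T)$ is the infimum over estimators of the supremum of the excess risk over all $\mu$.
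\end{definition}

\begin{lemma}\label{lem:batch}
$T\cdot\Risk(n,s,T)\le\Reg(n,s,T)$.
\end{lemma}

\begin{proof}
Run a learner on the sample. Since $\theta_t$ is independent of $y_t$, its expected regret is at least $\sum_t\E L_\mu(\theta_t)-T\inf L_\mu$. By convexity, this is at least $T$ times the excess risk of $\frac1T\sum_t\theta_t$.
\end{proof}

\subsection{Minimax Duality}

For a random sequence of choices $y_1,\dots,y_T$, let $\mu_t$ be the conditional law of $y_t$ given the past. Let $N$ be the vector that counts the occurrences of each choice, and let $V=\sum_t\mu_t$. We use the following case of theorem 1 of Abernethy, Agarwal, Bartlett and Rakhlin \cite{aabr}.

\begin{theorem}[Minimax Duality]\label{thm:duality}
Restrict both the learner and the comparator to a compact convex set $K\subset\R^n$. The minimax regret of this game equals
\[
\sup\ \E\Big[\sum_{t=1}^T\min_K L_{\mu_t}-\min_K L_N\Big],
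\]
where the supremum is over all joint distributions of $y_1,\dots,y_T$.
\end{theorem}

\section{Compressing the Rating Scale}

Duality requires a compact set of ratings. We could cap each gap between consecutive ratings, but a large slate might then collect a small error from each of many items. The following construction shortens each gap according to the total weight beneath it.

\begin{definition}
For $\lambda>0$, let $R_\lambda=(n-1)\log(1+1/\lambda)$ and $K_\lambda=[0,R_\lambda]^n$. Note that $R_\lambda\le n/\lambda$.
\end{definition}

\begin{lemma}[Compression]\label{lem:compress}
For every $\theta\in\R^n$ and $\lambda>0$ there is a $\theta'\in K_\lambda$ such that
\[
\ell_y(\theta')\le\ell_y(\theta)+\log(1+\lambda)\qquad\text{for every choice }y.
\]
\end{lemma}

\begin{proof}
Relabel the items so that $\theta_1\le\dots\le\theta_n$. Let $g_a=\theta_{a+1}-\theta_a$ and $h_a=\sum_{j\le a}e^{\theta_j-\theta_a}$. Then $h_1=1$ and $h_{a+1}=1+h_ae^{-g_a}$. Define $\theta'$ by $\theta'_1=0$ and the gaps
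\[
g'_a=\log\frac{h_a+\lambda}{h_ae^{-g_a}+\lambda}=\log\frac{h_a+\lambda}{h_{a+1}-1+\lambda}.
\]
The first expression shows that $0\le g'_a\le g_a$. The second, together with $h_a\ge1$, gives
\[
\sum_{a<n}g'_a=\log\frac{h_1+\lambda}{h_n+\lambda}+\sum_{a=2}^n\log\frac{h_a+\lambda}{h_a-1+\lambda}\le R_\lambda .
\]
So $\theta'\in K_\lambda$. Define $h'_a$ from $\theta'$ in the same way as $h_a$. Then $h'_a\le h_a+\lambda$ by induction, because
\[
h'_{a+1}=1+h'_ae^{-g'_a}\le1+(h_a+\lambda)e^{-g'_a}=h_{a+1}+\lambda .
\]

Now take $y=(i,S)$, let $a$ be the largest index in $S$, and write
\[
\ell_y(\theta)=(\theta_a-\theta_i)+\log\sum_{j\in S}e^{\theta_j-\theta_a}.
\]
Passing to $\theta'$ does not increase the first term. Each $e^{\theta_j-\theta_a}$ with $j\le a$ grows by a nonnegative amount, and these amounts add up to $h'_a-h_a\le\lambda$. The sum over $S$ is at least 1, so its logarithm grows by at most $\log(1+\lambda)$.
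\end{proof}

This lemma also supplies a point of comparison. A grid of spacing $1/T$ in $K_{1/T}$ has $e^{O(n\log(nT))}$ points, and on every sequence one of them has total loss within 3 of the infimum. The Bayesian mixture over the grid therefore has regret $O(n\log(nT))$. Averaging its forecasts gives excess risk $\epsilon$ from $\tilde O(n/\epsilon)$ samples. These forecasts need not come from any single vector of ratings.

\section{From Choices to Cuts}

\subsection{The Cut Representation}

\begin{definition}
A choice $(i,S)$ \textit{crosses} a set $A\subseteq[n]$ if $i\in A$ and $S\not\subseteq A$. For a vector $w$ indexed by choices, $w[A]$ is the sum of $w_y$ over the choices that cross $A$.
\end{definition}

We combine two classical devices: the random utility form of the logit model \cite{yellott}, and integration over level sets as in the Lov\'asz extension \cite{lovasz}. Let $\xi,\xi_1,\dots,\xi_n$ be independent Gumbel variables, with distribution function $\exp(-e^{-x})$. We write $\E_\xi$ for expectation over these variables alone. They satisfy
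\begin{equation}\label{eq:gumbel}
\E_\xi e^{|\xi|/2}\le\Gamma(\tfrac12)+\Gamma(\tfrac32)<3,
\qquad\text{and hence}\qquad
\E_\xi\max_j|\xi_j|\le2\log(3n).
\end{equation}

\begin{definition}
The \textit{utilities} of $\theta$ are $U_j=\theta_j+\xi_j$. Its \textit{level sets} are the random sets $A_x=\{j:U_j\le x\}$ for $x\in\R$.
\end{definition}

\begin{lemma}\label{lem:cuts}
Let $\beta:\R\to[0,1]$ be continuous, and let $F(z)=\int_0^z\E_\xi\beta(x+\xi)\,dx$. For each choice $y=(i,S)$,
\[
\E_\xi\int_\R\beta(x)\,\mathbf 1\{y\text{ crosses }A_x\}\,dx=F(z_S)-F(\theta_i).
\]
In particular, $L_w(\theta)=\E_\xi\int_\R w[A_x]\,dx$.
\end{lemma}

\begin{proof}
The choice crosses $A_x$ exactly when $U_i\le x<\max_{j\in S}U_j$. If $H$ is an antiderivative of $\beta$, the integral is therefore $H(\max_{j\in S}U_j)-H(U_i)$. Multiplying distribution functions shows that $\max_{j\in S}U_j$ has the law of $z_S+\xi$. Since $\E_\xi H(z+\xi)$ differs from $F(z)$ by a constant, the first claim follows. The second is the case $\beta=1$.
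\end{proof}

\subsection{Crowding}

The loss is now spread along the rating scale, with an amount $N[A_x]$ at height $x$. We want to know where it lies when the ratings have been fitted to $N$.

\begin{definition}
The \textit{crowding} of $\theta$ at height $x$ is
\[
\omega(x)=\sum_{j=1}^ne^{-|x-\theta_j|/2}.
\]
\end{definition}

However widely the ratings are spread, we have
\begin{equation}\label{eq:omega}
0<\omega(x)\le n,\qquad\int_\R\omega(x)\,dx=4n,\qquad\omega(x+u)\ge e^{-|u|/2}\omega(x).
\end{equation}

\begin{lemma}[Crowding Inequality]\label{lem:crowding}
Let $N$ be the count vector of $T$ choices, and let $\theta$ minimize $L_N$ over $K_\lambda$. Put $\beta(x)=\min\{1,\lambda/\omega(x)\}$. Then
\[
\E_\xi\int_\R\beta(x)\,N[A_x]\,dx\le6T\log(1+\lambda).
\]
\end{lemma}

\begin{proof}
Take $F$ from lemma \ref{lem:cuts}, and let $u_j=F(\theta_j)$. Since $0\le F'\le1$, we have $0\le u_j\le\theta_j$. Thus $\theta-tu\in K_\lambda$ for $0\le t\le1$, and optimality gives $\langle\nabla L_N(\theta),u\rangle\le0$. By equation \eqref{eq:grad}, this says that
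\[
\sum_{y=(i,S)}N_y\sum_{j\in S}p^S_jF(\theta_j)\le\sum_{y=(i,S)}N_yF(\theta_i).
\]
Combining this with lemma \ref{lem:cuts}, we get
\begin{equation}\label{eq:replace}
\E_\xi\int_\R\beta(x)N[A_x]\,dx\le\sum_{y=(i,S)}N_y\sum_{j\in S}p^S_j\big(F(z_S)-F(\theta_j)\big).
\end{equation}
The selected items no longer appear on the right, so we can treat one slate at a time.

Fix $S$ and write $z=z_S$. The inner sum equals $\int_{-\infty}^zF'(x)P(x)\,dx$, where
\[
P(x)=\sum_{j\in S:\ \theta_j\le x}p_j^S=e^{x-z}\sum_{j\in S:\ \theta_j\le x}e^{\theta_j-x}\le\min\{1,\,e^{x-z}\omega(x)\}.
\]
By \eqref{eq:omega}, $\beta(x+\xi)\le e^{|\xi|/2}\beta(x)$. Hence $F'(x)\le3\beta(x)$ by \eqref{eq:gumbel}. The inner sum is therefore at most
\[
3\int_{-\infty}^z\min\{1,\lambda e^{x-z}\}\,dx\le6\int_{-\infty}^z\frac{\lambda e^{x-z}}{1+\lambda e^{x-z}}\,dx=6\log(1+\lambda).
\]
The counts in \eqref{eq:replace} add up to $T$, which completes the proof.
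\end{proof}

\subsection{Fluctuations of Cuts}

The other ingredient is a standard exponential supermartingale bound, applied to all cuts at once.

\begin{lemma}\label{lem:fluct}
For any random sequence of $T$ choices, there is a random variable $Z\ge0$ with $\E Z\le2n$ such that
\[
V[A]-N[A]\le\beta N[A]+\frac{4Z}{\beta}\qquad\text{for all }A\subseteq[n]\text{ and }\beta\in[2^{-n},1].
\]
\end{lemma}

\begin{proof}
Fix $A$ and $b\in\{1,\frac12,\dots,2^{-n}\}$, and let $I_t$ indicate that $y_t$ crosses $A$. Since $1-e^{-b}\ge b/(1+b)$,
\[
\E\big[e^{-bI_t}\mid y_1,\dots,y_{t-1}\big]=1-(1-e^{-b})\mu_t[A]\le\exp\Big(-\frac{b\,\mu_t[A]}{1+b}\Big).
\]
It follows that $Z_{A,b}=\frac b{1+b}V[A]-bN[A]$ satisfies $\E e^{Z_{A,b}}\le1$.

Let $Z=\max_{A,b}Z_{A,b}$. The empty set shows that $Z\ge0$, and Jensen's inequality gives $\E Z\le\log((n+1)2^n)\le2n$. Rearranging $Z_{A,b}\le Z$ gives $V[A]-N[A]\le bN[A]+2Z/b$. For a given $\beta$, use the value of $b$ in $(\beta/2,\beta]$.
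\end{proof}

\section{Upper Bounds}

\subsection{The Sharp Bound}

We now apply lemma \ref{lem:fluct} with a different $\beta$ at each height. A small $\beta$ is used where the scale is crowded, and a large one where it is sparse.

\begin{theorem}\label{thm:upper}
For every $\lambda\ge n2^{-n}$,
\begin{equation}\label{eq:upper}
\Reg(n,s,T)\le7T\log(1+\lambda)+\frac{40n^2}{\lambda}+32n\log(3n).
\end{equation}
On independent samples, any maximum likelihood estimator over $K_\lambda$ has excess risk at most $1/T$ times the right hand side.
\end{theorem}

\begin{proof}
Take any random sequence of choices, and let $\hat\theta$ minimize $L_N$ over $K_\lambda$. Let $U_j$, $A_x$, $\omega$ and $\beta$ be those of $\hat\theta$, with the Gumbel variables independent of the sequence. By \eqref{eq:omega}, $\beta(x)\in[2^{-n},1]$ for all $x$, and by definition $1/\beta(x)\le1+\omega(x)/\lambda$.

No choice crosses $A_x$ unless $x$ lies in $J=[\min_jU_j,\max_jU_j]$. By \eqref{eq:gumbel}, the length of $J$ has $\E_\xi|J|\le R_\lambda+4\log(3n)$. Lemmas \ref{lem:cuts}, \ref{lem:fluct} and \ref{lem:crowding}, in that order, give
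\begin{align*}
L_V(\hat\theta)-L_N(\hat\theta)
&=\E_\xi\int_J\big(V[A_x]-N[A_x]\big)\,dx\\
&\le\E_\xi\int_\R\beta(x)N[A_x]\,dx+4Z\,\E_\xi\int_J\Big(1+\frac{\omega(x)}\lambda\Big)dx\\
&\le6T\log(1+\lambda)+4Z\Big(\frac{5n}\lambda+4\log(3n)\Big).
\end{align*}
Taking the expectation over the sequence,
\begin{equation}\label{eq:gen}
\E\big[L_V(\hat\theta)-L_N(\hat\theta)\big]\le6T\log(1+\lambda)+\frac{40n^2}\lambda+32n\log(3n).
\end{equation}

We have $\sum_t\min_{K_\lambda}L_{\mu_t}\le L_V(\hat\theta)$. By theorem \ref{thm:duality}, the right side of \eqref{eq:gen} therefore bounds the minimax regret on $K_\lambda$. By lemma \ref{lem:compress}, allowing all comparators in $\R^n$ adds at most $T\log(1+\lambda)$. This proves \eqref{eq:upper}.

For independent samples from $\mu$, we have $L_V=TL_\mu$, and
\[
\E L_N(\hat\theta)\le T\min_{K_\lambda}L_\mu\le T\inf_{\R^n}L_\mu+T\log(1+\lambda).
\]
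Adding this to \eqref{eq:gen} proves the second claim.
\end{proof}

\subsection{An Explicit Online Learner}

The estimator in theorem \ref{thm:upper} solves a convex program. The online learner comes from duality, and we make no claim about its running time. At the price of two logarithms, the usual analysis of continuous exponential weights \cite{hak} gives an explicit learner.

\begin{proposition}\label{prop:ew}
Let $T\ge n^2$, $\lambda=n/\sqrt T$, $D=R_\lambda+\log n$ and $\eta=\lambda/D$. Let $\pi_t$ be the density on $K_\lambda$ proportional to $\exp(-\eta\sum_{r<t}\ell_{y_r})$. Publishing the mean of $\pi_t$ gives regret at most $Cn\sqrt T\log^2T$.
\end{proposition}

\begin{proof}
All losses on $K_\lambda$ lie in $[0,D]$. By convexity of the exponential,
\[
\E_{\pi_t}e^{-\eta\ell_{y_t}}\le1-\frac{1-e^{-\lambda}}D\,\E_{\pi_t}\ell_{y_t}\le\exp\Big(-\frac{\eta\,\E_{\pi_t}\ell_{y_t}}{1+\lambda}\Big).
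\]
The product of the left sides is $\E_{\pi_1}e^{-\eta L_N}$. Shrinking $K_\lambda$ toward a minimizer of $L_N$ by the factor $1/(TD)$ gives a set of relative volume $(TD)^{-n}$ on which $L_N\le\min_{K_\lambda}L_N+1$. Hence
\[
\sum_t\E_{\pi_t}\ell_{y_t}\le(1+\lambda)\Big(\min_{K_\lambda}L_N+1+D\sqrt T\log(TD)\Big).
\]
By convexity, the same bound holds for the losses of the means. Now use $\min_{K_\lambda}L_N\le T\log n$, $D\le Cn\log T$, and lemma \ref{lem:compress}.
\end{proof}

Publishing a sample from $\pi_t$ gives the same bound in expectation on every fixed sequence. Since $\pi_t$ is log-concave, a sample with total variation error $1/(TD)$ can be drawn in polynomial time \cite{lv}. This error adds at most 1 to the expected regret.

\section{Lower Bounds from Ladders}

Both constructions in this section have a fixed ladder and $k$ further items called \textit{floaters}. Each floater $v$ has a hidden sign $\sigma_v\in\{+1,-1\}$ that decides whether it belongs high or low. The signs are independent and uniform.

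\subsection{A Ladder of Pairs}

Far from the origin, the logistic loss is almost linear. Hazan, Koren and Levy \cite{hkl} exploit this by balancing two such losses against each other. Our ladder creates that situation for many floaters at once, each over a distance proportional to the number of rungs. We then apply Assouad's method \cite{assouad}.

If $y$ is ``$i$ beats $j$'', let $a_y(\theta)=\theta_j-\theta_i$. Then $\ell_y=\psi(a_y)$, where $\psi(a)=\log(1+e^a)$. Define
\[
B(a,u)=\frac{\psi(a+u)-\psi(a)}{\psi'(a)}-u .
\]
This function is nonnegative and convex in $u$, and it vanishes at $u=0$. Its derivative in $u$ is $(1-e^{-u})/(e^a+e^{-u})$. Integrating, we find that
\begin{equation}\label{eq:breg}
B(a,u)\ge\frac{u-1+e^{-u}}{1+e^a}\ge\frac{u}{5(1+e^a)}\qquad\text{for }u\ge\tfrac12 .
\end{equation}

\begin{theorem}\label{thm:pairs}
Let $k,m\ge1$ be integers with $k+m+1\le n$. For every $T\ge1$,
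\[
\Risk(n,s,T)\ge\frac1{1040}\min\Big\{1,\frac{km}T\Big\}^{\frac12+\frac1{2m+2}}.
\]
\end{theorem}

\begin{proof}
Label $m+1$ of the items $0,\dots,m$, and take $k$ others as floaters. Set
\[
\delta=\min\{1,km/T\}^{m/(2m+2)},\qquad\tau=\log(1/\delta),\qquad g=2+2\tau/m .
\]
Define $\theta^\sigma_l=-lg$ on the ladder, and $\theta^\sigma_v=-(\tau+m)+\sigma_vm$ for each floater. Unused items may have any rating. Each floater $v$ has a cycle $\mathcal C_v$ of $m+2$ choices:
\begin{center}
\begin{tabular}{ll}
choice $y$ & $a_y(\theta^\sigma)$\\ \hline
$l-1$ beats $l$, for $l=1,\dots,m$ & $-g$\\
$m$ beats $v$ & $\tau+m+\sigma_vm$\\
$v$ beats $0$ & $\tau+m-\sigma_vm$
\end{tabular}
\end{center}
To draw from $\mu_\sigma$, pick $v$ uniformly, and then pick $y\in\mathcal C_v$ with probability proportional to $1/\psi'(a_y(\theta^\sigma))=1+e^{-a_y(\theta^\sigma)}$. The normalizing constant is
\[
W=m(1+e^2\delta^{-2/m})+2+\delta+\delta e^{-2m}.
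\]
It depends on neither $v$ nor $\sigma$, and $7m\delta^{-2/m}\le W\le13m\delta^{-2/m}$.

\textit{The excess risk.} For any ratings, the odds around a cycle multiply to 1, so $\sum_{y\in\mathcal C_v}a_y(\theta)=0$. Therefore
\begin{equation}\label{eq:excess}
L_{\mu_\sigma}(\theta)-L_{\mu_\sigma}(\theta^\sigma)=\frac1{kW}\sum_v\Delta_v^{\sigma_v}(\theta),
\quad\text{where}\quad
\Delta_v^{\sigma_v}(\theta)=\sum_{y\in\mathcal C_v}B\big(a_y(\theta^\sigma),\,a_y(\theta)-a_y(\theta^\sigma)\big).
\end{equation}
The term $\Delta_v^{\sigma_v}$ is nonnegative and depends on no other sign.

\textit{No ratings suit both signs.} We claim that for all $\theta$ and $v$,
\begin{equation}\label{eq:sep}
\Delta_v^+(\theta)+\Delta_v^-(\theta)\ge\delta m/20 .
\end{equation}
If $\theta_0-\theta_v\ge\tau+m/2$, then ``$v$ beats $0$'' contributes $B(\tau,u)$ to $\Delta_v^+$ with $u\ge m/2$. Since $1+e^\tau\le2/\delta$, \eqref{eq:breg} gives the claim. If $\theta_v-\theta_m\ge\tau+m/2$, the same argument applies to ``$m$ beats $v$'' and $\Delta_v^-$. Otherwise $\theta_0-\theta_m<2\tau+m=mg-m$. The numbers $u_l=\theta_l-\theta_{l-1}+g$ then have an average $\bar u>1$. By convexity and \eqref{eq:breg}, the ladder alone contributes at least $mB(-g,\bar u)\ge m/10$.

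\textit{The signs are hard to detect.} Flipping $\sigma_v$ changes two probabilities. Both are at least $1/(kW)$, and each changes by at most $\delta/(kW)$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence, the divergence between the two laws of the whole sample is at most
\[
\frac{2T\delta^2}{kW}\le\frac{2T\delta^{2+2/m}}{7km}\le\frac27 .
\]
By Pinsker's inequality, their total variation distance is less than $\frac12$.

Now fix an estimator, a floater $v$, and all the other signs. The two laws of $\hat\theta$ have a common part of mass at least $\frac12$. Integrating \eqref{eq:sep} over this part and averaging over $\sigma_v$ gives $\E\Delta_v^{\sigma_v}(\hat\theta)\ge\delta m/80$. By \eqref{eq:excess}, the excess risk averaged over $\sigma$ is at least $\delta m/(80W)\ge\delta^{1+2/m}/1040$, which is the stated bound.
\end{proof}

\subsection{A Ladder of Slates}

With pairs, equal ratings lose only $\log2$ per round. Larger slates allow a larger excess risk. To obtain it, we replace each rung by a group of items.

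\begin{theorem}\label{thm:slates}
Let $b,k,m\ge1$ be integers with $b+1\le s$, $b(m+1)+k\le n$ and $T\le km/4$. Then
\[
\Risk(n,s,T)\ge\tfrac1{16}\log b-\log2 .
\]
\end{theorem}

\begin{proof}
Take disjoint groups $G_0,\dots,G_m$ of $b$ items each, and $k$ floaters. To draw from $\mu_\sigma$, pick $l\in\{0,\dots,m\}$ uniformly.
\begin{itemize}
\item If $l\ge1$, pick $i\in G_{l-1}$ uniformly and output $(i,\{i\}\cup G_l)$.
\item If $l=0$, pick a floater $v$ uniformly. If $\sigma_v=+1$, then $v$ beats a uniform member of $G_0$. If $\sigma_v=-1$, then a uniform member of $G_m$ beats $v$.
\end{itemize}
Give the members of $G_l$ the rating $-l\log b$, and give each floater the rating of the group that it meets. Every choice then costs $\log2$, so $\inf L_{\mu_\sigma}\le\log2$.

Condition on the sample and on the estimate $\hat\theta$. Let $t_l$ be the average of $\hat\theta$ over $G_l$, and let $\rho=t_0-t_m$. Jensen's inequality gives $\log\sum_{j\in G_l}e^{\hat\theta_j}\ge\log b+t_l$. The mean loss given $l\ge1$ is thus at least $\log b+t_l-t_{l-1}$. These $m$ mean losses are nonnegative, so their sum is at least $\max\{0,m\log b-\rho\}$.

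If a floater $v$ does not occur in the sample, its sign is still uniform. Its mean loss is at least $t_0-\hat\theta_v$ for one sign, and at least $\hat\theta_v-t_m$ for the other. The average is at least $\max\{0,\rho\}/2$. So if at least half of the floaters are unseen, the conditional expectation of $L_{\mu_\sigma}(\hat\theta)$ is at least
\[
\frac{\max\{0,m\log b-\rho\}+\max\{0,\rho\}/4}{m+1}\ge\frac{m\log b}{4(m+1)}\ge\frac{\log b}8 .
\]
The expected number of draws with $l=0$ is $T/(m+1)\le k/4$. By Markov's inequality, at least half of the floaters are unseen with probability at least $\frac12$. Therefore $\E L_{\mu_\sigma}(\hat\theta)\ge\frac1{16}\log b$.
\end{proof}

\section{The Minimax Rate}

We can now put the bounds together.

\begin{theorem}[Main Theorem]\label{thm:main}
There are universal constants $c,C>0$ with the following property. Let $n\ge3$, $2\le s\le n$ and $1\le T\le2^n$, and put $x=\min\{s,n/\sqrt T\}$. Then
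\[
c\,T\log(1+x)\ \le\ T\cdot\Risk(n,s,T)\ \le\ \Reg(n,s,T)\ \le\ C\,T\log(1+x).
\]
\end{theorem}

\begin{proof}
The middle inequality is lemma \ref{lem:batch}.

For the upper bound, note that equal ratings have regret at most $T\log s$. This suffices if $x=s$. It also suffices if $T<n$, because then $x\ge\sqrt s$. So assume that $x=n/\sqrt T$ and $T\ge n$. Since $x\ge n2^{-n}$, theorem \ref{thm:upper} applies to every $\lambda\ge x$.
\begin{itemize}
\item If $T\ge n^2$, take $\lambda=x\le1$. Each term of \eqref{eq:upper} is at most a constant times $n\sqrt T=Tx$, and $x\le2\log(1+x)$.
\item If $n\le T<n^2$, take $\lambda=x^2>1$. Then $\log(1+\lambda)\le2\log(1+x)$ and $n^2/\lambda=T\le2T\log(1+x)$. Also $n\log(1+n)\le T\log(1+\lambda)$, because $T\log(1+n^2/T)$ increases with $T$. These three facts bound the three terms of \eqref{eq:upper}.
\end{itemize}

For the lower bound, use theorem \ref{thm:pairs} with $k=\lfloor(n-1)/2\rfloor$ and $m=n-1-k$. Then $km\ge n^2/12$ and $2m+2\ge n$. Since $T\le2^n$, we have $\min\{1,km/T\}^{1/(2m+2)}\ge T^{-1/n}\ge\frac12$. It follows that
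\[
\Risk(n,s,T)\ge c\min\{1,n/\sqrt T\}\ge c\min\{1,x\}.
\]
This proves the claim whenever $x$ is at most a fixed constant $x_0$.

For $x>x_0$, with $x_0$ large enough, take $b=\lfloor x/32\rfloor$, $k=\lceil n/2\rceil$ and $m=\lceil n/(4b)\rceil$. Since $x\le s\le n$, we have $b+1\le s$ and
\[
b(m+1)+k\le\frac{3n}4+2b+1\le n,\qquad\frac{km}4\ge\frac{n^2}{32b}\ge\frac{n^2}{x^2}\ge T .
\]
Theorem \ref{thm:slates} gives $\Risk(n,s,T)\ge\frac1{16}\log b-\log2\ge c\log(1+x)$.
\end{proof}

In particular, the minimax regret of the Bradley--Terry model is $\Theta(\min\{T,n\sqrt T\})$ for $T\le2^n$. Once $T\ge n^2$, the slate size has no effect on the rate.

Solving for $T$ gives the sample complexity. If $Cn2^{-n/2}\le\epsilon\le c$, then $\Theta(n^2/\epsilon^2)$ samples are necessary and sufficient to find ratings with expected excess risk $\epsilon$. By theorem \ref{thm:upper}, maximum likelihood over a box attains this.

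\section{Exponentially Long Horizons}\label{sec:long}

The restriction on $T$ reflects a real change of behavior. A ladder of fixed height keeps its losses linear only up to some accuracy, and with enough data the learner benefits from their curvature. Let
\[
\alpha=\frac{n-2}{2n-2},\qquad q=T^{-1/(n-1)},\qquad K=K_{1/T},\qquad D=R_{1/T}=(n-1)\log(1+T)\ge1 .
\]

The next lemma is a Bernstein condition with slack, of the kind used to prove intermediate rates \cite{fast}. Its proof uses a self-concordance estimate in the manner of Bach \cite{bach}. It also reads the likelihood equations as a balance of flows, as in Maystre and Grossglauser \cite{mg}.

\begin{lemma}\label{lem:bernstein}
Let $\mu$ be a distribution on choices, let $\theta^*$ minimize $L_\mu$ over $K$, and let $\theta\in K$. Put $X_y=\ell_y(\theta)-\ell_y(\theta^*)$ and $M=20n^4D^2$. Then
\[
\E_\mu X^2\le M\,(T^\alpha\,\E_\mu X+q).
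\]
\end{lemma}

\begin{proof}
Let $d=\theta-\theta^*\in[-D,D]^n$, and compute the probabilities $p^S$ at $\theta^*$. For $y=(i,S)$, split $X_y=H_y+B_y$, where
\[
H_y=\sum_{j\in S}p_j^S(d_j-d_i),\qquad B_y=\log\sum_{j\in S}p_j^Se^{d_j}-\sum_{j\in S}p_j^Sd_j\in[0,2D].
\]
Optimality gives $\E_\mu H\ge0$, and so $\E_\mu B\le\E_\mu X$.

The second derivative of $t\mapsto\log\sum_jp^S_je^{td_j}$ is the variance of $d$ under the law proportional to $p_j^Se^{td_j}$. That law is pointwise at least $e^{-2Dt}p^S$. Taylor's formula gives
\[
B_y\ge\Var_{p^S}(d)\int_0^1(1-t)e^{-2Dt}\,dt\ge\frac{\Var_{p^S}(d)}{4D}.
\]
Writing $Q=\E_\mu\Var_{p^S}(d)$, and using $X^2\le2H^2+4DB$, we have
\begin{equation}\label{eq:Q}
Q\le4D\,\E_\mu X,\qquad\E_\mu X^2\le2\,\E_\mu H^2+4D\,\E_\mu X .
\end{equation}

It remains to bound $\E_\mu H^2$. For $i\ne j$, define the flow and the odds on the arc from $i$ to $j$ by
\[
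f_{ij}=\sum_{S\ni i,j}\mu_{(i,S)}\,p_j^S,\qquad o_{ij}=e^{\theta^*_i-\theta^*_j}.
\]
Jensen's inequality gives $\E_\mu H^2\le\sum_{i\ne j}f_{ij}(d_i-d_j)^2$. For $i,j\in S$ we have $p_j^So_{ij}=p_i^S\le1$ and $\Var_{p^S}(d)\ge\frac12\min\{p_i^S,p_j^S\}(d_i-d_j)^2$. Consequently,
\begin{equation}\label{eq:arc}
f_{ij}\le1/o_{ij},\qquad f_{ij}\min\{1,o_{ij}\}(d_i-d_j)^2\le2Q .
\end{equation}

By \eqref{eq:grad}, the partial derivative of $L_\mu$ at $\theta^*$ in coordinate $j$ is the inflow at $j$ minus the outflow. By optimality, every net source has rating $D$ and every net sink has rating 0. The flow decomposition theorem \cite{amo} writes $f$ as a sum of at most $n^2$ weighted pieces, each a simple directed cycle or a simple path from a net source to a net sink. A piece of weight $\phi$ contributes $\phi(d_i-d_j)^2$ for each of its arcs, and $\phi\le f_{ij}$ on all of them.

Any piece with $\phi\le q$ contributes at most $4nD^2q$ in total. This includes every path. Indeed, the odds along a path multiply to $e^D=(1+T)^{n-1}$, so one of its arcs has odds at least $1+T$, and \eqref{eq:arc} gives $\phi\le1/(1+T)\le q$.

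Now take a cycle with $\phi>q$. By \eqref{eq:arc}, all of its odds are at most $1/q$. They multiply to 1, so the two smallest have product at least $q^{n-2}$. Hence all arcs but one have odds at least $q^{(n-2)/2}=T^{-\alpha}$. By \eqref{eq:arc}, each of these contributes at most $2T^\alpha Q$. The differences $d_i-d_j$ sum to zero around the cycle, so the last arc contributes at most $2(n-1)^2T^\alpha Q$. The whole cycle contributes at most $2n^2T^\alpha Q$.

Altogether, $\E_\mu H^2\le2n^4T^\alpha Q+4n^3D^2q$. Substituting into \eqref{eq:Q} proves the lemma.
\end{proof}

\begin{theorem}\label{thm:long}
For all $n\ge3$, $2\le s\le n$ and $T>2^n$,
\[
c\,T^\alpha\le T\cdot\Risk(n,s,T)\le\Reg(n,s,T)\le C\,T^\alpha\log^{10}T .
\]
\end{theorem}

\begin{proof}
The lower bound is theorem \ref{thm:pairs} with $k=1$ and $m=n-2$.

For the upper bound, let $\eta=T^{-\alpha}/M$. In lemma \ref{lem:bernstein} we have $|\eta X|\le2D\eta\le1$, so $e^{-\eta X}\le1-\eta X+\eta^2X^2$. Since $q=T^{2\alpha-1}$, the lemma gives
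\[
\E_\mu e^{-\eta X}\le1+\eta^2Mq=1+\eta T^{\alpha-1}.
\]
Take any random sequence of choices, let $\theta^*_t$ minimize $L_{\mu_t}$ over $K$, and define
\[
G(\theta)=\sum_{t=1}^T\big(\ell_{y_t}(\theta^*_t)-\ell_{y_t}(\theta)\big).
\]
The expectation in theorem \ref{thm:duality} is $\E\max_KG$. Conditioning round by round gives $\E e^{\eta G(\theta)}\le\exp(\eta T^\alpha)$ for each fixed $\theta\in K$.

The grid of spacing $1/T$ in $K$ has at most $(TD+1)^n$ points, and the maximum of $G$ over it is within 2 of $\max_KG$. By Jensen's inequality,
\[
\E\max_KG\le2+T^\alpha+MT^\alpha\,n\log(TD+1).
\]
Passing to unrestricted comparators adds at most 1, by lemma \ref{lem:compress}. Finally, $n\le\log_2T$ gives $Mn\log(TD+1)\le C\log^{10}T$.
\end{proof}

For $n\ge5$ we have $\alpha\ge\frac38$. No learner in the sense of definition \ref{def:regret}, including follow the regularized leader, can therefore have the worst-case regret $O(n^{5/2}T^{1/3}\log T)$ reported in \cite{mht}. That paper makes an assumption to keep the best ratings finite, but this does not affect the conclusion. Appending one win for every ordered pair makes the optimum finite. By lemma \ref{lem:compress}, it lowers the regret by only $O(n^3\log T)$.

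\section{Future Work}

\subsection{Faster Learners}

Proposition \ref{prop:ew} loses a factor of $\log^2T$ and needs a sampler. Is there a polynomial-time online learner with regret $O(n\sqrt T)$? It would be especially useful to know whether an update as cheap as that of Elo can achieve this.

\subsection{The Remaining Logarithms}

Theorem \ref{thm:long} leaves a gap of $\log^{10}T$, which we have not tried to optimize. Theorem \ref{thm:pairs} allows any division of the items between ladder and floaters. We conjecture that for pairs the best division gives the minimax regret up to universal constants at every horizon.

\subsection{Rankings}

In the Plackett--Luce model, one round reveals several successive choices from a shrinking slate. The cut representation still applies, but a single round can then cross the same cut many times. We have not determined the sharp dependence on the length of the ranking.

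\section{Conclusion}

For every horizon up to $2^n$, the minimax regret of a rating system is of order $T\log(1+\min\{s,n/\sqrt T\})$, and independent data are as hard as adversarial data. In the worst case, a learner that must summarize $n$ items by $n$ numbers needs as many observations as there are pairs of items. A learner that may quote odds for each slate separately needs only a nearly linear number.

\end{document}
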